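# Minimax posterior contraction for the coefficient curves of time-varying conditional heteroscedastic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karmakar and Roy obtained posterior contraction rates for time-varying ARCH, GARCH and integrated GARCH models in an average Hellinger metric, and asked for rates for the coefficient curves themselves. We first show that their B-spline posterior contracts at their rate in empirical $\ell_2$ distance, with the intercept error truncated if the smoothness is at most $1/2$. We then construct wavelet priors that attain the exact minimax rates in $L_2$ and in supremum norm, without knowledge of the smoothness. When all curves have Hölder smoothness at least $1/2$, each is recovered at its own minimax rate, as if the others were known. This holds for all orders $(p,q)$, for non-Gaussian innovations, and under a negative Lyapunov exponent, so the observations may have infinite variance. We also prove matching lower bounds.

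**Keywords:** Adaptation, Integrated GARCH, Minimax rate, Posterior contraction, Spike-and-slab prior, Volatility

## 1 Introduction

Over a long financial record, the level and the persistence of volatility both drift. A common response is to let the coefficients of an ARCH or GARCH model depend on rescaled time, as in the tvGARCH(1,1) model
$$X_i=\sigma_i\zeta_i,\qquad \sigma_i^2=\mu(i/n)+a(i/n)X_{i-1}^2+b(i/n)\sigma_{i-1}^2 .$$
The curves $\mu,a,b$ are what an analyst plots and interprets. This paper determines how fast a posterior distribution can recover them. We begin with earlier work.

Kernel estimators were studied by Dahlhaus and Subba Rao (2006) and Fryzlewicz et al. (2008) for tvARCH models, and by Rohan and Ramanathan (2013) and Bardet et al. (2020) for tvGARCH models. Karmakar et al. (2022) built simultaneous bands for $C^3$ curves under a fourth-moment condition on the process. For locally stationary processes, adaptation has been approached by cross validation (Richter and Dahlhaus, 2019) and, in autoregressions, by wavelet thresholding (Dahlhaus et al., 1999). Tang et al. (2023) give a posterior contraction rate for a time-varying spectral density.

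The closest work is Karmakar and Roy (2021). For B-spline priors, Gaussian innovations and first-order models, they state the rate
$$\epsilon_n=(\log n/n)^{s/(2s+1)}(\log n)^{(1-\beta)/2}.\tag{1.1}$$
Here $s$ is the smoothness of the roughest curve and $\beta$ is a hyperparameter. Their metric is $d_{1,n}^2=n^{-1}\int(\sqrt f-\sqrt{f_0})^2$, where $f,f_0$ are joint densities of the whole sample. Since $d_{1,n}^2\le2/n$ always, the substance of their result lies in an intermediate step about the average log-affinity $-n^{-1}\log\int\sqrt{ff_0}$. That quantity also compares joint laws, and they leave contraction of the curves in empirical $\ell_2$ distance open.

We make two contributions. The first is an answer to this question for their prior (Theorem 1). It rests on an exponential inequality that converts closeness of conditional variances into closeness of curves, with no regularity required of the candidate curve.

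The second and main contribution (Theorem 2) improves the rate itself, using a new prior. It removes the logarithm from the $L_2$ rate, gives the minimax supremum-norm rate, and replaces the smoothness of the roughest curve by that of the curve being estimated. The last point matters in practice, since Karmakar and Roy found the intercept to vary much more than the other coefficients. Theorem 3 shows that these rates cannot be improved.

Our prior builds on the spike-and-slab and block priors that Hoffmann et al. (2015) analysed in Gaussian white noise; see also Gao and Zhou (2016). Blocks of length $\log n$ come from Cai (1999). Coordinatewise analysis of a posterior in supremum norm appears in Castillo (2014), Yoo et al. (2017) and Naulet (2022). Separate rates for components of different smoothness are known in regression (Fan and Zhang, 1999; van de Geer and Muro, 2014). The additional ingredient here is a prior weight that is concave in the number of curves active in a block. It stops a rough curve from being fitted through a smooth one.

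Section 2 describes the models and priors, Section 3 states the results, and Section 4 discusses their limits. Proofs are in Section 5.

## 2 Modeling

### 2.1 tvARCH, tvGARCH and tviGARCH models

Fix $p\ge1$ and $q\ge0$, and let $d=1+p+q$. For a curve $\theta=(\theta_1,\dots,\theta_d)=(\mu,a_1,\dots,a_p,b_1,\dots,b_q)$ from $[0,1]$ to $(0,\infty)^d$, put
$$h_i(\theta)=\mu(i/n)+\sum_{k=1}^pa_k(i/n)X_{i-k}^2+\sum_{j=1}^qb_j(i/n)h_{i-j}(\theta).\tag{2.1}$$
We observe $X_i=\sigma_i\zeta_i$ for $1\le i\le n$, where $\sigma_i^2=h_i(\theta_0)$ and the $\zeta_i$ are i.i.d. The tvARCH model has $q=0$, and the tviGARCH model has $\sum a_k+\sum b_j\equiv1$.

The presample $X_i$ are observed, are independent of the innovations, and have a fixed law with finite second moments. The presample $h_i=\sigma_i^2\ge0$ are known constants; Remark 2 relaxes this. Let $\mathcal F_i$ be generated by the presample and $\zeta_1,\dots,\zeta_i$. Whatever the law of $\zeta_i$, the posterior is
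$$d\Pi(\theta\mid X)\propto e^{\ell(\theta)}d\Pi(\theta),\qquad \ell(\theta)=-\tfrac12\sum_{i=1}^n\{\log h_i(\theta)+X_i^2/h_i(\theta)\}.$$

### 2.2 B-spline prior

This is the prior of Karmakar and Roy. Let $d'=d-1$ for tviGARCH and $d'=d$ otherwise. With B-splines of a fixed order $\bar s$ on equidistant knots, set
$$\mu=\sum_{j\le K_1}c_jB_j,\qquad\theta_k=\varpi_k\sum_{j\le K_k}U_{kj}B_j\quad(2\le k\le d').$$
For tviGARCH, $\theta_d=1-\sum_{k=2}^{d'}\theta_k$. The $c_j$ are i.i.d. gamma or log-normal, and the $U_{kj}$ are uniform on $(0,1)$. The vector $(\varpi_1,\dots,\varpi_{d'})$ is the softmax of i.i.d. normal variables. Finally, $\Pi(K_k=K)\propto\exp\{-c_0K(\log K)^\beta\}$ for $K\ge\bar s$, where $c_0>0$ and $0\le\beta\le1$. All these ingredients are independent.

### 2.3 Coupled wavelet prior

Let $m$ be the smallest power of two with $m\ge\log n$, and put
$$j_0=\lceil\sqrt{\log n}\rceil,\qquad J=\lfloor\log_2n\rfloor-2j_0,\qquad\omega=2^{-\sqrt{j_0}}.$$
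Take a continuously differentiable orthonormal wavelet basis $\{\psi_\lambda\}$ of $L_2[0,1]$ with at least $\bar s$ vanishing moments (Cohen et al., 1993). It has $2^{j_0}$ scaling functions, which we assign to level $j_0$, and $2^j$ wavelets at each level $j\ge j_0$. Write $\theta_k=\sum_\lambda\theta_{k\lambda}\psi_\lambda$, summing over levels up to $J$.

Choose a block length $m'\in\{1,m\}$. Split the scaling functions, and the wavelets of each level, into blocks of $m'$ functions. For a block $B$, let $\theta_{kB}=(\theta_{k\lambda})_{\lambda\in B}$ and $z_k=\sqrt{n/m}\,\theta_{kB}$. Fix $A\ge2$. Independently for each block, draw a set $S\subset\{1,\dots,d\}$ of active curves with
$$\Pi(S)\propto e^{-m\,\mathrm{pen}(|S|)},\qquad\mathrm{pen}(l)=\sum_{t=1}^lA^{d+1-t}.\tag{2.2}$$
Set $z_k=0$ for $k\notin S$. For $k\in S$, draw $z_k$ independently from the probability density $(1+|z|)^{-m'-1}/\mathrm{vol}_{m'}$. Here $|\cdot|$ is the Euclidean norm and $\mathrm{vol}_{m'}$ is the volume of the unit ball of $\mathbb R^{m'}$.

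The prior is this law conditioned on two constraints. First, $|\theta_{k\lambda}|\le2^{-j/2}\omega$ for every wavelet of level $j$; scaling coefficients are exempt. Second, $\theta$ takes its values in
$$\Theta_\rho=\{\vartheta\in[\rho,1/\rho]^d:\textstyle\sum_jb_j\le1-\rho\}$$
for a small fixed $\rho>0$. The same prior serves integrated and non-integrated models.

## 3 Large-sample properties

We use the $L_2$ norm $\|\cdot\|_2$, the supremum norm $\|\cdot\|_\infty$, and
$$\|f\|_n^2=\frac1n\sum_{i=1}^n|f(i/n)|^2,\qquad d_{2,n}^2(\theta,\theta_0)=\frac1n\sum_{i=1}^n\min\{1,|\theta(i/n)-\theta_0(i/n)|^2\}.$$

**Definition.** The posterior contracts at rate $\epsilon_n$ in a given distance if, for every $M_n\to\infty$, its mass at distance more than $M_n\epsilon_n$ from $\theta_0$ tends to zero in probability.

The state $Y_i=(X_i^2,\dots,X_{i-p+1}^2,\sigma_i^2,\dots,\sigma_{i-q+1}^2)^{\mathsf T}$ satisfies
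$$Y_i=\mathbf A(\theta_0(i/n),\zeta_i)Y_{i-1}+\mathbf c_i,$$
where $\mathbf A$ is the usual companion matrix and $|\mathbf c_i|\le\mu_0(i/n)(1+\zeta_i^2)$. Let $\gamma(\vartheta)$ be the top Lyapunov exponent of the i.i.d. matrices $\mathbf A(\vartheta,\zeta_i)$.

**Assumptions (A).** The curve $\theta_0$ takes values in a compact set $\Theta_0\subset(0,\infty)^d$, and:

- (A.1) $\mathbb E\zeta_1^2=1$, $\zeta_1^2$ is not constant, and $\mathbb E\exp(|\zeta_1|^\nu)<\infty$ for some $\nu>0$.
- (A.2) $\gamma(\vartheta)<0$ for all $\vartheta\in\Theta_0$.
- (A.3) $\mathcal A(z)=\sum a_kz^k$ and $\mathcal B(z)=1-\sum b_jz^j$ have no common root, for all $\vartheta\in\Theta_0$.

These are the stationarity and identifiability conditions of the constant-coefficient theory (Bougerol and Picard, 1992; Berkes et al., 2003). Condition (A.3) is automatic if $q=0$ or $p=1$.

Condition (A.2) holds whenever $\sum a_k+\sum b_j\le1$, so it covers all three models. Indeed, $\mathbb E\mathbf A$ is then irreducible with row sums at most one. Let $\pi$ be its positive left Perron vector. Strict concavity and compactness give $\mathbb E(\pi^{\mathsf T}\mathbf Ay)^{1/2}\le(1-c)(\pi^{\mathsf T}y)^{1/2}$ for all $y\ge0$, whence $\gamma<0$.

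Conversely, (A.2) forces $\sum b_j<1$, because $\mathbf A\ge0$ contains the companion matrix of the $b_j$ as a diagonal block. We fix $\rho$ so that $\Theta_0$ lies in the interior of $\Theta_\rho$.

For $s_1,\dots,s_d\in(0,\bar s]$ and $R>0$, let $\mathcal C$ be the class of $\Theta_0$-valued curves with Hölder norms $\|\theta_{0k}\|_{C^{s_k}}\le R$. Put
$$s=\min_ks_k,\qquad\alpha=\min(s,1/2).$$

### 3.1 B-spline prior

**Theorem 1.** *Let the innovations be Gaussian, let (A) hold, and let $\theta_0\in\mathcal C$ satisfy $\sum_{k=2}^{d'}\sup\theta_{0k}<1$. For the tviGARCH prior, let $\theta_0$ be integrated. Then the B-spline posterior contracts at the rate (1.1) in $d_{2,n}$, and hence in $\|\theta_k-\theta_{0k}\|_n$ for every $k\ge2$. If $s>1/2$, it also contracts at this rate in $\|\mu-\mu_0\|_n$.*

The condition on the suprema describes the support of the prior, and its non-strict form is necessary for consistency. For tvARCH(1) and tviGARCH(1,1) it is already among the assumptions of Karmakar and Roy.

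### 3.2 Coupled wavelet prior

Let $\varrho_n=n^{-\alpha}e^{\sqrt{\log n}}$.

**Theorem 2.** *Assume (A). There is $A_0$, not depending on $s_1,\dots,s_d$ or $R$, such that for each $A\ge A_0$ the following holds with some constant $C$.*

*(a) If $m'=m$, then for every $k$,*
$$\sup_{\theta_0\in\mathcal C}\mathbb E\,\Pi\big(\|\theta_k-\theta_{0k}\|_2+\|\theta_k-\theta_{0k}\|_n>Cn^{-s_k/(2s_k+1)}+\varrho_n\mid X\big)\to0 .$$

*(b) If $m'=1$, then for every $k$,*
$$\sup_{\theta_0\in\mathcal C}\mathbb E\,\Pi\big(\|\theta_k-\theta_{0k}\|_\infty>C(\log n/n)^{s_k/(2s_k+1)}+\varrho_n\mid X\big)\to0 .$$

*The term $\varrho_n$ can be dropped whenever $s_k/(2s_k+1)<s$. This is always so for the roughest curve, and it is so for every curve if $s\ge1/2$.*

In particular, for every $s>0$ the whole vector $\theta$ is recovered at rate $n^{-s/(2s+1)}$ in (a) and $(\log n/n)^{s/(2s+1)}$ in (b).

**Remark 1.** The threshold $A_0$ depends on $\Theta_0$, $\rho$, the starting values and the innovation law. The proof gives $C=O(A^{d/2})$ and allows $A=A_n\le\log n$. An arbitrarily slowly growing $A_n$ therefore removes the need to know $A_0$, at the cost of a factor $A_n^{d/2}$.

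### 3.3 Lower bounds

**Theorem 3.** *Let the innovations be Gaussian and let (A) hold. Suppose $\Theta_0$ has an interior point $\vartheta^*$ with $\max_k\vartheta_k^*<R$. There is $c>0$ such that, for every $k$, all large $n$ and every estimator $\hat\theta_k$,*
$$\sup_{\theta_0\in\mathcal C}\mathbb P\big(\|\hat\theta_k-\theta_{0k}\|_2\ge cn^{-\frac{s_k}{2s_k+1}}\big)\ge c,\qquad\sup_{\theta_0\in\mathcal C}\mathbb P\big(\|\hat\theta_k-\theta_{0k}\|_\infty\ge c(\tfrac{\log n}n)^{\frac{s_k}{2s_k+1}}\big)\ge c .$$
*This remains true if the other curves are known and equal to the constants $\vartheta_l^*$.*

A posterior that contracts uniformly at some rate yields an estimator with that rate (Ghosal et al., 2000, Theorem 2.5). So wherever $\varrho_n$ can be dropped, no prior improves on Theorem 2.

## 4 Discussion and Conclusion

The coefficient curves of these models can be recovered by a posterior at the rates of nonparametric regression. Neither the unobserved volatility nor an infinite variance slows the rate.

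Some questions remain. We use different block lengths for the two losses. If $s<1/2$, a curve with $s_k/(2s_k+1)\ge s$ is shown to converge only at rate $n^{-s+o(1)}$. This beats (1.1), but we do not claim it is optimal. The tail condition in (A.1) is stronger than the moment conditions on innovations used for kernel estimators. Finally, the tuning sequences in Section 2.3 were chosen for the asymptotic argument, and we have not studied computation or small samples.

## 5 Proof of Theorems

### 5.1 General proof strategy

**Plan.** The argument has three parts.

- (i) *KL support.* Bound the marginal likelihood from below.
- (ii) *Tests.* Bound the likelihood ratio from above in terms of $d_{2,n}$.
- (iii) *Blocks.* Analyse each wavelet block given all the others, and show that the interaction between blocks is small.

Parts (i) and (ii) follow the scheme of Ghosal et al. (2000), with brackets as in Wong and Shen (1995). They prove Theorem 1 and localize the posterior for Theorem 2.

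Claims 1–6 assume only (A). All statements hold for large $n$, uniformly over $\theta_0\in\mathcal C$. We write $\mathcal L$ for a quantity of the form $C(\log n)^C$, which may change from line to line. *Negligible* means $O(n^{-K})$ for every $K$. The constants $c,C$ in the statements of the Claims do not depend on $A$, $R$ or the $s_k$, although $\mathcal L$ may.

Put $H=\lceil\log^2n\rceil$, $\Delta=\theta-\theta_0$ and $y_i=\sigma_i^2/h_i(\theta)$. Then
$$2\{\ell(\theta)-\ell(\theta_0)\}=\sum_i\{\log y_i-\zeta_i^2(y_i-1)\}.\tag{5.1}$$

### 5.2 Proof of Theorem 1

#### 5.2.1 KL support

As in Berkes et al. (2003), a fractional moment takes the place of the variance. Write $\mathbf A_i=\mathbf A(\theta_0(i/n),\zeta_i)$.

**Claim 1.** *There are $\delta\in(0,1]$ and an integer $r>p+q$ such that, with $V_i=|Y_i|^\delta$,*
$$\mathbb E(V_{i+r}\mid\mathcal F_i)\le V_i/4+C,\qquad\mathbb EV_i\le C,\qquad\mathbb E\|\mathbf A_{i+l}\cdots\mathbf A_{i+1}\|^\delta\le Ce^{-cl}.$$

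*Proof.* For each $\vartheta\in\Theta_0$, some finite product $P$ of the matrices $\mathbf A(\vartheta,\zeta_i)$ has $\mathbb E\log\|P\|<0$. Hence $\mathbb E\|P\|^\delta<1$ for some $\delta$. This persists near $\vartheta$, and for smaller $\delta$ by Jensen's inequality.

Take a finite subcover, the smallest $\delta$, and a large common multiple $r$ of the lengths. Products of length $r$ with a constant coefficient in $\Theta_0$ then have $\delta$th moment at most $1/5$. Since $\theta_0$ moves by $o(1)$ over $r$ steps, $\mathbb E\|\mathbf A_{i+r}\cdots\mathbf A_{i+1}\|^\delta\le1/4$. The assertions follow by independence and subadditivity of $x^\delta$. ∎

Write $\partial^kf[v_1,\dots,v_k]$ for the derivative in the direction of curves $v_l$. Let $|v|_i$ be the maximum of $|v(t/n)|$ over $\max(1,i-H)\le t\le i$.

**Claim 2.** *There are $\mathcal F_{i-1}$-measurable $D_i\ge1$, with $\mathbb Ee^{\delta D_i}\le C$ and $\sigma_i^2\le e^{D_i}$, such that the following holds for every $\Theta_\rho$-valued $\theta$.*

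*(a) $|\partial\log h_i(\theta)[v]|\le CD_i\|v\|_\infty$. If $D_i\le(2/\delta)\log n$ and $k\le3$, then*
$$|\partial^k\log h_i(\theta)[v_1,\dots,v_k]|\le\mathcal L\prod_l|v_l|_i+(\text{negligible})\prod_l\|v_l\|_\infty .$$

*(b) If $\|\Delta\|_\infty$ is at most a small constant $\epsilon_0$, then*
$$\sum_i\mathbb E\{(y_i-1)^2+(y_i-1-\log y_i)\}\le Cn\|\Delta\|_n^2 .$$

*Proof.* With the data fixed, iterating (2.1) writes $h_i$ as a polynomial with nonnegative coefficients in the variables $\theta_k(t/n)$. A monomial of degree $N$ involves $N$ distinct times in $[i-qN,i]$. Let $\mathbb Q$ choose a monomial with probability proportional to its value at $\theta$.

Fix $t_0>0$ with $e^{t_0}(1-\rho)<1$. The recursion for $e^{t_0}\theta$ has geometrically decaying weights, so
$$h_i(e^{t_0}\theta)\le C\Big(1+\sum_{l\ge1}e^{-cl}X_{i-l}^2\Big)=:\rho e^{D_i},$$
where we take $C\ge e$. Claim 1 gives $\mathbb Ee^{\delta D_i}\le C$. Moreover
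$$\mathbb E_{\mathbb Q}e^{t_0N}=h_i(e^{t_0}\theta)/h_i(\theta)\le e^{D_i}.$$
Hence $\mathbb Q(N\ge l)\le e^{D_i-t_0l}$ and $\mathbb E_{\mathbb Q}N^k\le CD_i^k$.

The $k$th derivative of a monomial is at most its value times $(N/\rho)^k\prod_l\max_t|v_l(t/n)|$, with the maxima taken over the times it involves. When $D_i\le(2/\delta)\log n$, monomials with $qN>H$ contribute negligibly. This bounds $\partial^kh_i/h_i$, and (a) follows by the chain rule.

For (b), the partial derivative of $\log h_i$ in $\theta_k((i-l)/n)$ is at most
$$C\,\mathbb Q(qN\ge l)\le C\min(1,e^{D_i-cl})\le Ce^{\delta(D_i-cl)/4}.$$
Integrate along the segment from $\theta_0$ to $\theta$ and use the Cauchy–Schwarz inequality. Together with (a), this gives
$$|\log y_i|\le C\epsilon_0D_i,\qquad\log^2y_i\le Ce^{\delta D_i/2}\sum_{l=0}^{i-1}e^{-cl}|\Delta((i-l)/n)|^2.$$
Both functions of $y_i$ in (b) are at most $e^{2|\log y_i|}\log^2y_i$. Take $2C\epsilon_0\le\delta/2$ and sum. ∎

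Suppose $\|\Delta\|_\infty\le\epsilon\le\epsilon_0$ and $n\epsilon^2\ge1$. The right side of (5.1) is $-\sum(y_i-1-\log y_i)$ minus the martingale $\sum(\zeta_i^2-1)(y_i-1)$. So (b) gives $\mathbb E|\ell(\theta)-\ell(\theta_0)|\le Cn\epsilon^2$. By Jensen's and Markov's inequalities, for any prior and any $T\ge1$,
$$\int e^{\ell(\theta)-\ell(\theta_0)}d\Pi\ge e^{-Tn\epsilon^2}\,\Pi(\|\Delta\|_\infty\le\epsilon)\quad\text{with probability at least }1-C/T.\tag{5.2}$$

#### 5.2.2 Construction of exponentially consistent tests

Let $Z_i=(1,Y_{i-1}^{\mathsf T})^{\mathsf T}$, $W_i=Z_i/\sigma_i^2$ and $e_i=\min(1,\log^2y_i)$.

**Claim 3.** *For all deterministic $v_1,\dots,v_n\in\mathbb R^d$ and $x\ge0$,*
$$\mathbb P\Big(\sum_i\min\{1,(v_i^{\mathsf T}W_i)^2\}<c\sum_i\min(1,|v_i|^2)-x\Big)\le Ce^{-cx}.\tag{5.3}$$
*Consequently, every fixed positive curve $\theta$ satisfies $\mathbb P\{\sum_ie_i<cn\,d_{2,n}^2(\theta,\theta_0)-x\}\le Ce^{-cx}$.*

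*Proof. Step 1: nondegeneracy.* We show that for each $Q$ there is $c_Q\in(0,1]$ such that, for all unit vectors $v$,
$$\mathbb E[\min\{1,(v^{\mathsf T}W_i)^2\}\mid\mathcal F_{i-r}]\ge c_Q\quad\text{on }\{V_{i-r}\le Q\}.\tag{5.4}$$
The left side is continuous in $v$, in $Y_{i-r}$ and in the $r$ coefficient vectors involved. By compactness, it suffices to prove positivity for a fixed initial state and a constant coefficient in $\Theta_0$. We use a finite-window form of the classical identifiability argument.

Suppose $v^{\mathsf T}Z_i=0$ almost surely. Put $P_a(z)=\sum_{k\le p}v_{1+k}z^k$ and $P_b(z)=\sum_{j\le q}v_{1+p+j}z^j$, where the subscripts here denote coordinates of $v$. The variable $v^{\mathsf T}Z_i$ is affine in $X_{i-1}^2,\dots,X_{i-r+1}^2$. The coefficient of $X_{i-l}^2$ is that of $z^l$ in $P_a+P_b\mathcal A/\mathcal B$. Each $X_t^2$ is nondegenerate given its past, so all these coefficients vanish.

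Thus $P_a\mathcal B+P_b\mathcal A$ is divisible by $z^r$. Its degree is less than $r$, so it is zero. By (A.3), $\mathcal B$ divides $P_b$. Since $\deg\mathcal B=q$ and $P_b(0)=0$, we get $P_b=0$, then $P_a=0$, and then $v=0$. This contradiction proves (5.4).

*Step 2: large states are rare.* Let $f_i=\min(1,|v_i|^2)$. Choose a progression $i_0<\dots<i_N$ of step $r$ in $[0,n]$ with
$$\Omega:=\sum_{l=1}^Nf_{i_l}\ge r^{-1}\sum_if_i-1.$$
Put $\chi_l=1\{V_{i_{l-1}}>Q\}$, $w_{N+1}=0$ and $w_l=f_{i_l}/Q+w_{l+1}/2$. By Claim 1,
$$\mathbb E[(1+f_{i_l}\chi_l)(1+w_{l+1}V_{i_l})\mid\mathcal F_{i_{l-1}}]\le e^{Cw_{l+1}}(1+f_{i_l}\chi_l)(1+w_{l+1}V_{i_{l-1}}/4)\le e^{Cw_{l+1}}(1+w_lV_{i_{l-1}}).$$
Iterate backwards, using $\sum w_l\le2\Omega/Q$ and $2^f\le1+f$ on $[0,1]$. This yields $\mathbb E\,2^{\sum f_{i_l}\chi_l}\le e^{C\Omega/Q}$. Fix $Q$ so that the right side is at most $2^{\Omega/2}$. Then $\sum f_{i_l}\chi_l\le\Omega/2+x$ with probability at least $1-2^{-x}$.

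*Step 3: proof of (5.3).* For $v_i\ne0$, let $U_i=\min\{1,(v_i^{\mathsf T}W_i)^2/|v_i|^2\}$, and let $U_i=0$ otherwise. Then $\min\{1,(v_i^{\mathsf T}W_i)^2\}\ge f_iU_i$. By (5.4),
$$\mathbb E(e^{-f_{i_l}U_{i_l}}\mid\mathcal F_{i_{l-1}})\le\exp\{-c_Qf_{i_l}(1-\chi_l)/2\}.$$
Hence $\sum f_{i_l}U_{i_l}\ge(c_Q/2)\sum f_{i_l}(1-\chi_l)-x$ with probability at least $1-e^{-x}$. Together with Step 2, this gives (5.3).

*Step 4: from curves to variances.* Put $u_i=1/y_i-1$, and $u_i=0$ for $i\le0$. Subtracting the recursions for $\theta$ and $\theta_0$ gives
$$\Delta(i/n)^{\mathsf T}W_i=u_i-\sum_jb_j(i/n)\frac{\sigma_{i-j}^2}{\sigma_i^2}\,u_{i-j}.$$
Suppose $|u_i|,\dots,|u_{i-q}|\le1/2$. Since $b_j(i/n)h_{i-j}(\theta)\le h_i(\theta)$, the multipliers are then at most $3$. In all cases it follows that
$$\min\{1,(\Delta(i/n)^{\mathsf T}W_i)^2\}\le C\sum_{j=0}^q\min(1,u_{i-j}^2).$$
Now use $\min(1,u_i^2)\le Ce_i$ and (5.3). ∎

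Let
$$\mathcal E=\{\max_i|\zeta_i|\le(\log n)^{2/\nu},\ \max_iD_i\le(2/\delta)\log n\},$$
so that $\mathbb P(\mathcal E)\to1$. Let $\xi_i$ be $\zeta_i^21\{|\zeta_i|\le(\log n)^{2/\nu}\}$ minus its mean. Then $|\xi_i|\le\mathcal L$, and $\zeta_i^2-1-\xi_i$ is negligible on $\mathcal E$.

**Claim 4.** *Fix a positive curve $\theta$, and consider the event*
$$\ell(\theta)-\ell(\theta_0)>-cn\,d_{2,n}^2(\theta,\theta_0)+x .$$
*For Gaussian innovations it has probability at most $Ce^{-cx}$. In general, if $\mu\ge\rho$, its intersection with $\mathcal E$ has probability at most $Ce^{-x/\mathcal L}$.*

*Proof.* In the Gaussian case, the conditional Hellinger affinity at time $i$ is $\{\cosh(\frac12\log y_i)\}^{-1/2}\le e^{-ce_i}$. So $\exp[\{\ell(\theta)-\ell(\theta_0)\}/2+c\sum e_i]$ has mean at most one. Apply Markov's inequality and Claim 3.

In general, put $\bar y_i=\min(y_i,H)$. On $\mathcal E$ we have $\log y_i\le C\log n$, so
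$$\log y_i-\zeta_i^2(y_i-1)\le\log y_i-\zeta_i^2(\bar y_i-1)\le-ce_i-(\zeta_i^2-1)(\bar y_i-1).$$
Also $(\bar y_i-1)^2\le CH^2e_i$. By Hoeffding's lemma, for a suitable $t=1/\mathcal L$ the variable $\exp[-t\sum\{\xi_i(\bar y_i-1)+ce_i/2\}]$ has mean at most one. Conclude as before. ∎

Say that $\theta'$ *brackets* $\theta$ if $\theta\le\theta'\le e^{1/n^2}\theta$ coordinatewise. The polynomial $h_i$ has degree at most $n$, so $h_i(\theta)\le h_i(\theta')\le e^{1/n}h_i(\theta)$. Hence $\ell(\theta)\le\ell(\theta')+1/2$. Also $d_{2,n}(\theta,\theta_0)\le d_{2,n}(\theta',\theta_0)+C/n^2$, because $|\theta-\theta'|\le C/n^2$ wherever $|\theta'-\theta_0|<1$.

Suppose a set $\mathcal W$ is bracketed by $e^K$ curves, with $K\to\infty$. Claim 4 and a union bound show that, with probability tending to one,
$$\ell(\theta)-\ell(\theta_0)\le-cn\,d_{2,n}^2(\theta,\theta_0)+CK\quad\text{for all }\theta\in\mathcal W\tag{5.5}$$
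in the Gaussian case. For general innovations and $\Theta_\rho$-valued curves, the same holds with $\mathcal LK$ in place of $CK$.

#### 5.2.3 Posterior contraction in empirical $\ell_2$ distance

The prior calculations follow Shen and Ghosal (2015). Let $\bar\epsilon_n=(\log n/n)^{s/(2s+1)}$ and $K\asymp(n/\log n)^{1/(2s+1)}$. Each $\theta_{0k}$ is uniformly within $CK^{-s}$ of a spline of dimension $K$ whose coefficients lie within $o(1)$ of the range of $\theta_{0k}$ (de Boor, 2001, Chapters XI–XII).

With fixed positive probability, $\varpi_k>\sup\theta_{0k}+c$ for $2\le k\le d'$. Given this, each spline coefficient falls within $\bar\epsilon_n$ of its target with probability at least $c\bar\epsilon_n$. Hence $\Pi(\|\Delta\|_\infty\le C\bar\epsilon_n)\ge e^{-Cn\bar\epsilon_n^2}$. So the integral in (5.2) is at least $e^{-C_Tn\bar\epsilon_n^2}$ with probability at least $1-C/T$.

Every curve in the support is a combination of fixed nonnegative functions, with coefficients among $c_j$, $\varpi_1$, $\varpi_kU_{kj}$ and $\varpi_k(1-U_{kj})$. This includes the last tviGARCH curve, which equals $\varpi_1+\sum_{k,j}\varpi_k(1-U_{kj})B_j$. The logarithms of these coefficients have exponential tails.

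Let $\mathcal W$ be the set on which all these logarithms lie in $[-n,n]$ and every $K_k\le K_n:=T'n\bar\epsilon_n^2/(\log n)^\beta$. For $T'$ large,
$$\Pi(\mathcal W^c)\le Ce^{-cT'n\bar\epsilon_n^2}+CK_ne^{-cn}\le e^{-(C_T+1)n\bar\epsilon_n^2}.$$
Likelihood ratios have mean one, so $\mathcal W^c$ contributes $o_{\mathbb P}(e^{-C_Tn\bar\epsilon_n^2})$ to the integral.

Rounding the logarithms up to multiples of $n^{-2}$ brackets $\mathcal W$ by $e^{CK_n\log n}=e^{CT'n\epsilon_n^2}$ curves. By (5.5), the set $\mathcal W\cap\{d_{2,n}>C_T'\epsilon_n\}$ also contributes $o_{\mathbb P}(e^{-C_Tn\bar\epsilon_n^2})$ when $C_T'$ is large. Letting $T\to\infty$ proves contraction in $d_{2,n}$. For $k\ge2$ both $\theta_k$ and $\theta_{0k}$ lie in $[0,1]$, so $\|\Delta_k\|_n\le d_{2,n}$.

Finally, suppose $\theta\in\mathcal W$ and $\|\mu\|_\infty>2\|\mu_0\|_\infty+2$. By Markov's inequality for polynomials, $\mu\ge\mu_0+1$ on an interval of length $c/K_n$. Hence $d_{2,n}^2\ge c/K_n$. If $s>1/2$, then $K_n\epsilon_n^2\to0$, so this cannot happen when $d_{2,n}\le C_T'\epsilon_n$. On the remaining set $\mu$ is bounded, and $\|\mu-\mu_0\|_n\le Cd_{2,n}$. ∎

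**Remark 2 (starting values).** Theorem 1 also holds if $\sigma_0^2>0$ is unknown and has an inverse gamma prior, as in Karmakar and Roy. This parameter is one more positive variable in the polynomial $h_i$, and it is bracketed with the others. Step 4 of Claim 3 is used for $i>q$ only. In (5.2), restrict the parameter to between $1$ and $e^{1/n}$ times its true value; this costs a factor $c/n$.

Theorem 2 holds with any fixed starting values in the likelihood. Changing them alters $\ell$ by at most $C\sum e^{-ci}(1+X_i^2)=O_{\mathbb P}(1)$, uniformly over $\Theta_\rho$-valued curves.

### 5.3 Proof of Theorem 2

We use the following standard properties of the basis. At level $j$, the supports are intervals of length $O(2^{-j})$, and an interval of length $l$ meets $O(1+2^jl)$ of them. Also $\|\psi_\lambda\|_\infty\le C2^{j/2}$ and $\|\psi_\lambda'\|_\infty\le C2^{3j/2}$. The wavelet coefficients of the truth satisfy
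$$|\theta_{0k\lambda}|\le C2^{-j(s_k+1/2)}.\tag{5.6}$$
So the part of $\theta_0$ above level $J$ has supremum norm $O(2^{-J\alpha})$.

Put $\tau_j=\sqrt{2^j/n}$. The choices in Section 2.3 give
$$\mathcal L\sqrt\omega\to0,\qquad\mathcal L(2^{-j_0\alpha}+\tau_J)=o(\omega),\qquad H=o(n2^{-J}).\tag{5.7}$$

#### 5.3.1 Localization

Let $\mathcal N$ be the set of curves in the span of the levels up to $J$ such that

- $|\theta_{k\lambda}|\le2^{-j/2}\omega$ for all wavelets, and
- $|\theta_{k\lambda}-\theta_{0k\lambda}|\le2^{-j_0/2}\sqrt\omega$ for all scaling functions.

On $\mathcal N$ we have $\|\Delta\|_\infty\le C\sqrt\omega$, so $\theta$ is automatically $\Theta_\rho$-valued. The prior restricted to $\mathcal N$ is therefore a product over blocks. We show that $\Pi(\mathcal N\mid X)\to1$ in probability.

In each block, let $z^0$ denote the true value of $z=(z_1,\dots,z_d)$. Take $2^{j_1}\asymp n^{1/4}$. Consider the event that every block of level at most $j_1$ has all curves active with $|z_k-z_k^0|\le1$, and that every other block has $S=\emptyset$. On this event the constraints of the prior hold and $\|\Delta\|_\infty\le Cn^{-\alpha/4}$.

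Before conditioning, each low block behaves as required with probability at least $e^{-\mathcal L}$. Each of the at most $n$ other blocks does so with probability at least $1-2^dn^{-2}$. The event thus has prior mass at least $\exp(-\mathcal Ln^{1/4})$. By (5.2) with $T=\log n$, the integral there is at least $\exp(-\mathcal Ln^{1-\alpha/2})$ with probability tending to one.

Now let $\theta$ satisfy the constraints of the prior but lie outside $\mathcal N$. For some $k$, the projection $f$ of $\Delta_k$ on the scaling functions has $\|f\|_\infty\ge c\sqrt\omega$. We also have $\|f'\|_\infty\le C2^{j_0}\|f\|_\infty$ and $\|\Delta_k-f\|_\infty\le C\omega\log n$. Hence $|\Delta_k|\ge c\sqrt\omega$ on an interval of length $c2^{-j_0}$, and $d_{2,n}^2\ge c\omega2^{-j_0}$.

The support of the prior has an $n^{-3}$-net in supremum norm with $\exp(C2^J\log n)$ elements. Shifting these up by $n^{-3}$ gives brackets. By (5.5), with probability tending to one, all such $\theta$ satisfy
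$$\ell(\theta)-\ell(\theta_0)\le-cn\omega2^{-j_0}+\mathcal Ln2^{-2j_0}=-n^{1-o(1)}.$$
This proves the localization.

#### 5.3.2 The likelihood in the wavelet domain

Let $\mathbf e_k$ be the $k$th coordinate vector, and put $g_i=(\partial\log h_i(\theta_0)[\mathbf e_k])_{k\le d}$. By Claim 2, $|g_i|\le CD_i$.

**Claim 5.** *There are deterministic symmetric matrices $\Gamma_1,\dots,\Gamma_n$ with eigenvalues in $[c,C]$ such that the following holds with probability tending to one. For every set $I$ of $N$ consecutive times and every $t\in I$,*
$$\Big\|\sum_{i\in I}(g_ig_i^{\mathsf T}-\Gamma_t)\Big\|\le\mathcal L\{\sqrt N+N(N/n)^\alpha\}.\tag{5.8}$$

*Proof.* We have $g_i=G_i/\sigma_i^2$, where
$$G_i=Z_i+\sum_jb_{0j}(i/n)G_{i-j},\qquad G_i=0\ \text{ for }i\le0.\tag{5.9}$$
For $i>H$, restart the process and (5.9) from zero at time $i-H$, with the same innovations. Call the result $\bar g_i=\bar G_i/\bar\sigma_i^2$.

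By Claim 1, the two states at time $i-l$ differ by a vector whose $\delta$th moment is at most $Ce^{-c(H-l)}$. The vector $G_i$ is a combination of the $Z_{i-l}$ with deterministic weights $O(e^{-cl})$, and $\bar G_i$ uses the same weights for $l<H$. Hence
$$\mathbb E|G_i-\bar G_i|^\delta+\mathbb E|\sigma_i^2-\bar\sigma_i^2|^\delta\le Ce^{-cH}.$$
Since $\bar\sigma_i^2\ge\rho$ and $|g_i|\le CD_i$, the quantity $\max_{i>H}|g_i-\bar g_i|$ is negligible with probability tending to one.

Let $\bar g_{i,t}$ be $\bar g_i$ computed with all coefficients frozen at $\theta_0(t/n)$. Both vectors are bounded by $CH$, being logarithmic derivatives of positive polynomials of degree at most $H$. With the innovations fixed, each coordinate of $\bar g_i$ is a ratio of two polynomials in the model coefficients, both with nonnegative coefficients and degree at most $H$. Multiplying the model coefficients by factors in $[e^{-\epsilon},e^\epsilon]$ changes such a ratio by a factor in $[e^{-2H\epsilon},e^{2H\epsilon}]$. Therefore
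$$|\bar g_i-\bar g_{i,t}|\le\mathcal L(N/n)^\alpha\qquad(i,t\in I,\ i>H).$$

For fixed $t$, the sequence $\bar g_{i,t}$ is stationary, $H$-dependent and bounded by $CH$. Put $\Gamma_t=\mathbb E\bar g_{i,t}\bar g_{i,t}^{\mathsf T}$. Hoeffding's inequality on each residue class modulo $H+1$, with a union bound over $I$ and $t$, gives (5.8). The times $i\le H$ contribute only $\mathcal L$ on $\mathcal E$.

It remains to bound the eigenvalues. Fix a unit vector $v$, and an interval $I\ni t$ with $N=\lfloor\sqrt n\rfloor$. By (5.8),
$$N^{-1}\sum_{i\in I}(v^{\mathsf T}g_i)^2=v^{\mathsf T}\Gamma_tv+o(1)$$
with probability tending to one. The left side has bounded mean, so $v^{\mathsf T}\Gamma_tv\le C$.

By (5.9), $W_i$ equals $g_i$ minus a combination of $g_{i-1},\dots,g_{i-q}$ with weights in $[0,1]$. Thus $\sum_I(v^{\mathsf T}W_i)^2\le C\sum_I(v^{\mathsf T}g_i)^2+\mathcal L$ on $\mathcal E$. By (5.3), the left side exceeds $cN$ with probability tending to one. So $v^{\mathsf T}\Gamma_tv\ge c$. ∎

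Let $\Gamma_\lambda$ be $\Gamma_t$ at the first design point in the support of $\psi_\lambda$. A *direction in $B$* is a curve $v=\sum_{\lambda\in B}v_\lambda\psi_\lambda$ with $v_\lambda\in\mathbb R^d$.

**Claim 6.** *With probability tending to one, the following hold for all $\lambda,\lambda'$ of levels $j\le j'\le J$, all $k,k'$ and all blocks $B$.*

*(a) We have*
$$-2\partial^2\ell(\theta_0)[\psi_\lambda\mathbf e_k,\psi_{\lambda'}\mathbf e_{k'}]=n1\{\lambda=\lambda'\}(\Gamma_\lambda)_{kk'}+O\big(\mathcal Ln2^{(j-j')/2}(2^{-j'\alpha}+\tau_{j'})\big).$$
*The left side is negligible if the two supports are more than $H/n$ apart.*

*(b) If $\|\theta-\theta_0\|_\infty\le1/\log n$ and $l\in\{2,3\}$, then*
$$|\partial^l\ell(\theta)[\psi_\lambda\mathbf e_k,v_2,\dots,v_l]|\le\mathcal Ln2^{-j/2}\|v_2\|_\infty\cdots\|v_l\|_\infty .$$

*(c) $|\partial\ell(\theta_0)[v]|\le C\sqrt{nm}\,\|v\|_2$ for every direction $v$ in $B$.*

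*Proof.* We work on $\mathcal E$. In the martingale bounds we replace $\zeta_i^2-1$ by $\xi_i$ and insert the predictable indicator of $D_i\le(2/\delta)\log n$. The resulting errors are negligible.

For (b), Claim 2(a) gives $y_i\le C$, so $X_i^2/h_i(\theta)\le\mathcal L$. Now use the chain rule, Claim 2(a), and $\sum_i|\psi_\lambda|_i\le Cn2^{-j/2}$.

For (a), write $\phi_i=\log h_i$, with derivatives taken at $\theta_0$, and put $\mathcal I[v,w]=\sum_i\partial\phi_i[v]\,\partial\phi_i[w]$. Then
$$-2\partial^2\ell(\theta_0)[v,w]=\mathcal I[v,w]+\sum_i(\zeta_i^2-1)\{\partial\phi_i[v]\,\partial\phi_i[w]-\partial^2\phi_i[v,w]\}.$$
Take $v=\psi_\lambda\mathbf e_k$ and $w=\psi_{\lambda'}\mathbf e_{k'}$. For separated supports, every term is negligible by Claim 2(a). Otherwise at most $Cn2^{-j'}$ terms are not negligible, and each is at most $\mathcal L2^{(j+j')/2}$. Azuma's inequality and a union bound show that the martingale is at most
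$$\mathcal L\sqrt n\,2^{j/2}=\mathcal Ln2^{(j-j')/2}\tau_{j'}.$$

Applying Claim 2(a) to $(\psi_\lambda-\psi_\lambda(i/n))\mathbf e_k$ gives $\partial\phi_i[v]=\psi_\lambda(i/n)g_{ik}+O(\mathcal L2^{3j/2}/n)$, and similarly for $w$. With $f=\psi_\lambda\psi_{\lambda'}$, it follows that
$$\mathcal I[v,w]=\sum_if(i/n)g_{ik}g_{ik'}+O(\mathcal L2^{(j+j')/2}).$$
The supremum and the total variation of $f$ are $O(2^{(j+j')/2})$. In particular $\sum_if(i/n)=n1\{\lambda=\lambda'\}+O(2^{(j+j')/2})$. Sum by parts over the support of $\psi_{\lambda'}$ and use (5.8) with $N\le Cn2^{-j'}$. This shows that $\mathcal I[v,w]$ has the expansion in (a), and so proves (a).

For (c), let $\|v\|_2=1$. The expansion just proved and (5.7) give $\mathcal I[v,v]\le Cn$. So the martingale $\partial\ell(\theta_0)[v]=\frac12\sum(\zeta_i^2-1)\partial\phi_i[v]$ has predictable variation at most $Cn$. Its increments are at most $\mathcal L2^{J/2}=o(\sqrt{n/m})$.

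Freedman's (1975) inequality concerns a martingale with increments at most $b$. It bounds by $2\exp\{-x^2/(2V+2bx)\}$ the probability that the absolute value exceeds $x$ while the predictable variation is at most $V$. With $x=C_1\sqrt{nm}$, the bound is at most $2e^{-cC_1^2m}$. There are at most $n\le e^m$ blocks, and each unit sphere has a $\frac12$-net of at most $5^{dm}$ points. A union bound with $C_1$ large proves (c). ∎

From now on the data are fixed in the event of Claim 6, and probabilities refer to $\Pi(\cdot\mid X,\mathcal N)$.

#### 5.3.3 One block given the others

For $\theta\in\mathcal N$, let $\Delta_\lambda\in\mathbb R^d$ be the coefficients of $\Delta$. Define
$$x_j=2^{j/2}\max_{\lambda\text{ of level }j}|\Delta_\lambda|,\qquad x=\sum_{j=j_0}^Jx_j,\qquad\Xi(\theta)=\sum_{j=j_0}^J(2^{-j\alpha}+\tau_j)x_j+x^2+2^{-J\alpha}.$$
The quantity $\Xi$ will measure the interaction between blocks. On $\mathcal N$ we have $x+\Xi\le C\sqrt\omega$ and $\|\Delta\|_\infty\le C(x+2^{-J\alpha})$.

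Fix a block $B$ of level $j$. Let $\theta^B\in\mathcal N$ be $\theta$ with the coefficients in $B$ replaced by their true values. It depends only on the other blocks, and $\Xi(\theta^B)\le\Xi(\theta)$.

For $\lambda\in B$, at most $C2^{(j'-j)_+}$ functions of level $j'$ have support within $H/n$ of that of $\psi_\lambda$. Expand the gradient around $\theta_0$. Apply Claim 6(a) to the levels up to $J$ of $\theta^B-\theta_0$; there is no diagonal term, because the coefficients in $B$ vanish. Apply Claim 6(b) to the part above level $J$ and to the Taylor remainder. With $x_{j'}$ and $x$ evaluated at $\theta^B$, this gives
$$\begin{aligned}|\{\partial\ell(\theta^B)-\partial\ell(\theta_0)\}[\psi_\lambda\mathbf e_k]|&\le\mathcal Ln2^{-j/2}\Big\{\sum_{j'}(2^{-(j\vee j')\alpha}+\tau_{j\vee j'})x_{j'}+2^{-J\alpha}+x^2\Big\}\\&\le\mathcal L\sqrt n\,\{x+\Xi(\theta^B)/\tau_j\}.\end{aligned}$$
Since $\mathcal Lx\le1$, Claim 6(c) yields, for directions $v$ in $B$,
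$$|\partial\ell(\theta^B)[v]|\le C\sqrt{nm}\,\eta\|v\|_2,\qquad\text{where }\eta=1+\mathcal L\,\Xi(\theta^B)/\tau_j.\tag{5.10}$$
Also, by Claim 6(a), (b) and (5.7), throughout the convex set $\mathcal N$,
$$cn\|v\|_2^2\le-\partial^2\ell[v,v]\le Cn\|v\|_2^2.\tag{5.11}$$
The constants $c,C$ in (5.10) and (5.11) do not depend on $A$, $R$ or the $s_k$.

Let $G(z)=\prod_{k\le d}(1+|z_k|)^{-m'-1}$. Let $\Lambda_S$ be the product of the measures $dz_k/\mathrm{vol}_{m'}$ for $k\in S$ and point masses at zero for $k\notin S$. Given the other blocks, $(S,z)$ has law proportional to
$$e^{-m\,\mathrm{pen}(|S|)}e^{F(z)}\Lambda_S(dz),\qquad F(z)=\ell(\theta)-\ell(\theta^B)+\log\{G(z)/G(z^0)\},\tag{5.12}$$
restricted to the section of $\mathcal N$.

We have $|\log\{G(z)/G(z^0)\}|\le2m\sqrt d\,|z-z^0|$ and $\|\theta-\theta^B\|_2=\sqrt{m/n}\,|z-z^0|$. So (5.10) and (5.11) give
$$-\kappa|z-z^0|^2-\kappa\eta^2\le F(z)/m\le-|z-z^0|^2/\kappa+\kappa\eta^2\tag{5.13}$$
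for some $\kappa\ge1$ not depending on $A$, $R$ or the $s_k$.

**Claim 7.** *Let $A\ge A_0(\kappa,d)$. With conditional probability at least $1-Cn^{-2}$:*

*(a) $|z-z^0|\le CA^{d/2}\eta$;*

*(b) if $B$ is a wavelet block and $\eta\le2$, then $z_k=0$ for every $k$ with $|z_k^0|\le1$.*

*Proof.* Constants here depend only on $\kappa$ and $d$. Let $w(S)$ be the mass of $S$ under (5.12), and put $\mathrm{bias}(S)=\sum_{k\notin S}|z_k^0|^2$.

Consider the set where $|z_k-z_k^0|\le1$ for $k\in S$ and $z_k=0$ otherwise. It has $\Lambda_S$-measure one. By (5.6) and (5.7), it lies in the section of $\mathcal N$ if $B$ is a wavelet block or if $|S|=d$. In these cases (5.13) gives
$$m^{-1}\log w(S)\ge-\mathrm{pen}(|S|)-\kappa\,\mathrm{bias}(S)-C\eta^2.\tag{5.14}$$
For the opposite bound, note that $\int e^{-m|u|^2/\kappa}du/\mathrm{vol}_{m'}=\Gamma(1+m'/2)(\kappa/m)^{m'/2}\le\kappa^{m/2}$, where $\Gamma(\cdot)$ is the gamma function. Hence, for every $S$,
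$$m^{-1}\log w(S)\le-\mathrm{pen}(|S|)-\mathrm{bias}(S)/\kappa+C\eta^2.\tag{5.15}$$

The same integral with $2\kappa$ bounds the mass of $\{|z-z^0|>T\}$ by $\exp\{m(C\eta^2-T^2/(2\kappa))\}$. By (5.14) with $|S|=d$, the total mass is at least $\exp\{-m(2A^d+C\eta^2)\}$. Taking $T=CA^{d/2}\eta$ proves (a).

For (b), let $k\in S$ with $|z_k^0|\le1$. Put $a=A^{d+1-|S|}\ge A$, the last increment of the penalty. There are two cases.

If $\mathrm{bias}(S)\le a/(2\kappa)$, compare $S$ with $S\setminus\{k\}$. By (5.14) and (5.15),
$$m^{-1}\log\frac{w(S)}{w(S\setminus\{k\})}\le-a+\kappa\{\mathrm{bias}(S)+1\}+C\le-\frac a2+C .$$

If $\mathrm{bias}(S)>a/(2\kappa)$, compare $S$ with the full set. The increments in (2.2) decrease geometrically, so $\mathrm{pen}(d)-\mathrm{pen}(|S|)\le2a/A$. Hence
$$m^{-1}\log\frac{w(S)}{w(\{1,\dots,d\})}\le\frac{2a}A-\frac a{2\kappa^2}+C .$$

For $A$ large, both bounds are at most $-2$. Each such $S$ therefore has conditional probability at most $e^{-2m}\le n^{-2}$. ∎

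#### 5.3.4 Posterior contraction of each curve

There are at most $n$ blocks. So with probability $1-O(1/n)$, the conclusions of Claim 7 hold for all blocks at once. Fix such a $\theta$ and write $\Xi=\Xi(\theta)$. The rest of the argument is deterministic.

In a wavelet block with $\eta\le2$, Claim 7 gives $|z_k-z_k^0|\le CA^{d/2}\min(1,|z_k^0|)$. In any block with $\eta>2$ we have $\eta\le2(\eta-1)$, so $|z-z^0|\le\mathcal L\,\Xi/\tau_j$. Hence every wavelet block of level $j$ satisfies
$$|\theta_{kB}-\theta_{0kB}|\le CA^{d/2}\min\{\sqrt{m/n},\,|\theta_{0kB}|\}+\mathcal L2^{-j/2}\,\Xi .\tag{5.16}$$
For scaling blocks, the same holds with $\sqrt{m/n}$ in place of the minimum. Since $\sqrt m\,\tau_{j_0}\le2^{-j_0\bar s}$, these blocks obey all the bounds below as well.

We first bound $\Xi$. By (5.6) and (5.16),
$$x_j\le\mathcal L\{\min(\tau_j,2^{-j\alpha})+\Xi\}.$$
Because $\alpha\le1/2$ and $2^j\le n$, we have $\tau_j2^{-j\alpha}\le n^{-\alpha}$. This gives
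$$(2^{-j\alpha}+\tau_j)\min(\tau_j,2^{-j\alpha})\le2n^{-\alpha},\qquad x\le\mathcal L(n^{-\alpha/2}+\Xi).$$
Substituting in the definition of $\Xi$,
$$\Xi\le\mathcal L2^{-J\alpha}+\mathcal L(2^{-j_0\alpha}+\tau_J+\Xi)\,\Xi .$$
By (5.7) and $\Xi\le C\sqrt\omega$, the last term is at most $\Xi/2$. Therefore $\Xi\le\mathcal L2^{-J\alpha}$. Note also that $\mathcal L2^{-J\alpha}\le\mathcal Ln^{-\alpha}2^{j_0}=o(\varrho_n)$.

Let $m'=m$. Level $j$ has at most $2^{j+1}/m$ blocks, and $|\theta_{0kB}|^2\le Cm2^{-j(2s_k+1)}$ for wavelet blocks. Squaring and summing (5.16),
$$\|\Delta_k\|_2^2\le CA^d\sum_j\min(2^j/n,\,2^{-2js_k})+o(\varrho_n^2)\le CA^dn^{-2s_k/(2s_k+1)}+o(\varrho_n^2).$$
Any $f$ in the span of the levels up to $J$ satisfies $\|f\|_n\le C\|f\|_2$. To see this, expand $f$ in the scaling functions of level $J+1$. Their supports have bounded overlap, and each contains $O(n2^{-J})$ design points. The part of $\theta_{0k}$ above level $J$ is uniformly $o(\varrho_n)$. This proves (a).

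Let $m'=1$. Then (5.6) and (5.16) give
$$\|\Delta_k\|_\infty\le CA^{d/2}\sum_j\min\{(2^jm/n)^{1/2},\,2^{-js_k}\}+o(\varrho_n)\le CA^{d/2}\Big(\frac{\log n}n\Big)^{s_k/(2s_k+1)}+o(\varrho_n).$$
This proves (b).

Finally, $s_k/(2s_k+1)<1/2$ always. So $s_k/(2s_k+1)<s$ implies $s_k/(2s_k+1)<\alpha$, and then $\varrho_n=o(n^{-s_k/(2s_k+1)})$. ∎

### 5.4 Proof of Theorem 3

Take a nonzero $C^\infty$ function $\varphi$ supported in $(0,1)$. For $\varepsilon\in\{0,1\}^K$, put
$$\theta^\varepsilon(u)=\vartheta^*+c_1K^{-s_k}\sum_{l=1}^K\varepsilon_l\,\varphi(Ku-l+1)\,\mathbf e_k .$$
For small $c_1$ these curves lie in $\mathcal C$. Apply Claim 2(b) with $\theta^\varepsilon$ as the truth and $\vartheta^*$ as the candidate. The Kullback–Leibler divergence satisfies
$$KL(\theta^\varepsilon,\vartheta^*)=\tfrac12\sum_i\mathbb E(y_i-1-\log y_i)\le Cc_1^2\,nK^{-2s_k-1}\sum_l\varepsilon_l .$$

We use Theorem 2.5 of Tsybakov (2009), in the following form. Suppose a base hypothesis and $N\ge2$ alternatives are pairwise $2\epsilon$ apart, and each alternative has divergence at most $(\log N)/10$ from the base. Then every estimator errs by at least $\epsilon$, under one of these hypotheses, with probability bounded away from zero.

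For $L_2$, take $K\asymp n^{1/(2s_k+1)}$. The Varshamov–Gilbert bound supplies the zero vector and at least $2^{K/8}$ others, at mutual Hamming distance at least $K/8$. The corresponding curves are $cK^{-s_k}$ apart, and their divergences are at most $Cc_1^2K$.

For the supremum norm, take $K\asymp(n/\log n)^{1/(2s_k+1)}$, with the zero vector and the $K$ unit vectors. The curves are $cK^{-s_k}$ apart, and their divergences are at most $Cc_1^2\log n$.

In both cases a small $c_1$ completes the proof. ∎
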